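# Learning the Pareto Set Up to a Few Mistakes: The Sample Complexity of the ε-F1 Score in Vector Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for Pareto set identification under a polyhedral ordering cone are analyzed under a PAC criterion, but Karagözlü et al. (2024) evaluate them by a different one, the $\epsilon$-F1 score. We determine how many samples a high score requires, for every polyhedral cone, up to factors that depend only on the number of facets. For a fixed target score, the minimax sample complexity is linear in the number $K$ of arms when there are at most four objectives. With five or more objectives it is of order $K\log\log K$, and any budget of smaller order drives the worst-case score to zero. Both rates improve on the order $K\log K$ that follows from PAC guarantees.

## 1 INTRODUCTION

Finding an $\epsilon$-optimal arm among $K$ scalar arms by uniform sampling takes order $K\log K$ samples. Median Elimination (Even-Dar et al., 2006) removes the logarithm and is optimal (Mannor and Tsitsiklis, 2004). When the answer is a set of arms, such a saving typically requires tolerating a small fraction of mistakes. Jamieson and Jain (2018) obtain one for the set of arms above a known threshold, by controlling the false discovery rate and the true positive rate.

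With vector rewards, the set of interest is the Pareto set (Auer et al., 2016). Ararat and Tekin (2023) encode incomplete preferences by a polyhedral cone, and prove a worst-case lower bound in terms of a cone constant $\beta_2$. The PaVeBa algorithm of Karagözlü et al. (2024) matches this bound up to a logarithm that includes $\log K$. Other work treats relaxed answers (Kone et al., 2023), exact skylines from noisy comparisons (Groz et al., 2017), and the limit of vanishing error probability on a fixed instance (crepon et al., 2024; Das et al., 2025; Xue et al., 2026). All of these guarantees concern the event that the entire answer is correct.

The experiments of Karagözlü et al. (2024) use another criterion. They shrink the confidence regions, which forfeits the PAC guarantee, and introduce the *$\epsilon$-F1 score* to measure the proportion of mistakes. We ask how many samples a high score requires. To our knowledge, this has not been studied. The available bound comes from PAC guarantees and has order $K\log K$. Arguments for a known threshold do not transfer, because one misjudged arm can change the status of many others.

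We show that the minimax sample complexity of reaching expected score $1-\gamma$ under a pointed cone in $\mathbb R^D$ has order

$$
\frac{K\beta_2^2\sigma^2}{\epsilon^2}\times
\begin{cases}
\log(1/\gamma), & D\le 4,\\
\log(1/\gamma)+\log\log K, & D\ge 5,
\end{cases}
$$

where $\sigma$ is the noise parameter. Thus, the saving of Median Elimination extends to four objectives and no further, whatever the shape of the cone. The upper bound is information-theoretic. We give an explicit algorithm for each prior and deduce the existence of a prior-free algorithm by minimax duality (Wald, 1950). We make no claim about its running time.

Several ingredients come from earlier work. Our sampling rule monitors prior-posterior ratios, which Waudby-Smith and Ramdas (2020) use to build confidence sequences. Our discarding rule is a biased random walk in the style of Feige et al. (1994). We also use the random-net argument of Haussler and Welzl (1987) and majority tournaments (see Alon et al., 2006). The lower bound uses dyadic rectangles represented as four-dimensional orthants, the set system with which Pach and Tardos (2013) showed that geometric nets can have superlinear size.

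## 2 PROBLEM DEFINITION

Let $\mathcal X$ be a set of $K\ge3$ arms. Let $C=\{\mu\in\mathbb R^D\mid W\mu\ge0\}$ have nonempty interior, where $W$ has unit rows $w_1^{\mathsf T},\dots,w_N^{\mathsf T}$, none of them redundant. We write $\mu\preceq_C\nu$ iff $\nu-\mu\in C$, and put $d:=\operatorname{rank}W$. For a pointed cone, $d=D$. Under the full row rank assumption of Karagözlü et al. (2024), which we do not need, $d=N$.

Let $\alpha_n:=\max\{w_n^{\mathsf T}u\mid u\in C,\ \|u\|_2\le1\}$. The gap function $m$ and the constant $\beta_2$ of Ararat and Tekin (2023, see Proposition 4.2) are

$$
m(\mu,\nu)=\min_n\frac{(w_n^{\mathsf T}(\nu-\mu))^+}{\alpha_n},\qquad
\beta_2=\sup_{\mu\in\operatorname{int}C}\frac{m(0,\mu)}{\min_n w_n^{\mathsf T}\mu}=\frac1{\min_n\alpha_n}.
$$

For the last equality, let $\mu$ approach the relative interior of a facet with the smallest $\alpha_n$.

An *instance* assigns to each arm $x$ a reward distribution with mean $f(x)$. Samples are independent, and their noise $\eta$ satisfies $\mathbb P\{\|\eta\|_2\ge r\}\le2e^{-r^2/(2\sigma^2)}$ for all $r\ge0$. We assume that the vectors $Wf(x)$ are distinct and that $0<\epsilon\le\beta_2\sigma$. Define

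$$
P^*=\{x\mid \nexists y\ne x\colon f(x)\preceq_C f(y)\},\qquad
\Pi_\epsilon=\Big\{x\ \Big|\ \max_{y\in P^*}m(f(x),f(y))\le\epsilon\Big\}.
$$

Arm $y$ *covers* arm $x$ if $f(x)\preceq_C f(y)+u$ for some $u\in C$ with $\|u\|_2\le\epsilon$.

**Definition 1** (Karagözlü et al., 2024, supplementary §5.5). *For a returned set $\hat P$, let $\mathrm{TP}=|\hat P\cap\Pi_\epsilon|$ and $\mathrm{FP}=|\hat P\setminus\Pi_\epsilon|$. Let $\mathrm{FN}$ count the arms of $P^*$ that no arm of $\hat P$ covers. The $\epsilon$-F1 score is*

$$F=\frac{2\,\mathrm{TP}}{2\,\mathrm{TP}+\mathrm{FP}+\mathrm{FN}}.$$

An algorithm may be adaptive and randomized, and $\tau$ denotes its number of samples. Let $T^*(\gamma)$ be the infimum of the worst-case value of $\mathbb E\tau$ over algorithms with $\mathbb EF\ge1-\gamma$ on every instance.

Our upper bounds hold for a stricter loss that gives no credit for covering:

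$$
\mathrm{err}:=\frac{|\hat P\setminus\Pi_\epsilon|}{\max\{|\hat P|,1\}}+\frac{|P^*\setminus\hat P|}{|P^*|}\ \ge\ 1-F. \tag{1}
$$

The inequality follows from $\mathrm{FN}\le|P^*\setminus\hat P|$ and $\mathrm{TP}\ge|P^*\cap\hat P|$.

We work in the coordinates $H\mu:=(w_n^{\mathsf T}\mu/(\epsilon\alpha_n))_{n\le N}$. On $\mathbb R^N$, inequalities and addition of scalars are coordinatewise, and $\|\cdot\|$ is the maximum norm. Then $\mu\preceq_C\nu$ iff $H\mu\le H\nu$. Since every arm is weakly dominated by a Pareto arm,

$$
x\notin\Pi_\epsilon\iff\exists y\colon Hf(y)>Hf(x)+1. \tag{2}
$$

Also, if $y$ covers $x$, then $Hf(x)\le Hf(y)+1$. The notation $O_N(\cdot)$ and $\Theta_N(\cdot)$ hides factors that depend only on $N$.

## 3 PARETO POSTERIOR SCREENING

We now describe Pareto Posterior Screening (PaPoS), given in Algorithm 1. It takes as input a finitely supported prior $\pi$ on instances, under which the arms may be arbitrarily dependent.

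Let $L:=H\mathbb R^D$ and $L_+:=L\cap\mathbb R^N_+$. The cone $L_+$ is pointed and has dimension $d$. Let $\mathcal E$ contain one generator of each of its extreme rays, so that $|\mathcal E|\le2^N$. Fix a maximal set $\mathcal Z\subset L$ with pairwise distances greater than $1/2$, whose points we call *cells*. For $p\in L$, let $[p]$ be a nearest cell, so that $\|[p]-p\|\le1/2$.

The cell of arm $y$ is $G(y):=[34N\,Hf(y)]$. A *probe* of $y$ draws

$$b:=\left\lceil c_0N^2\log(2N)\,\beta_2^2\sigma^2/\epsilon^2\right\rceil$$

fresh samples and returns $[34N\,H\hat\mu]$. Here $\hat\mu$ is the average of the samples and $c_0$ is a large absolute constant.

Time $t$ counts probes, $\mathcal F_t$ is the information available at time $t$, and $Q_t(y,c):=\mathbb P\{G(y)=c\mid\mathcal F_t\}$. PaPoS has two stages. Within a stage that began at time $s$, the estimate $\hat g_t(y)$ is the average of all probes of $y$ made in that stage. We say that $y$ *has precision* $\kappa$ if

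$$
Q_t(y,c)\le Q_s(y,c)\,e^{-\kappa\|c-\hat g_t(y)\|}\quad\text{for every cell } c \text{ with }\|c-\hat g_t(y)\|\ge3. \tag{3}
$$

In the second stage, a point $v\in\mathbb R^N$ is *vacant* at time $t$ if no arm satisfies $\hat g_t(y)\ge v-9$. Its *load* is the expected number of arms above it, as assessed at the start of the stage:

$$\lambda(v):=\sum_y\sum_{c\ge v}Q_s(y,c).$$

For $V\subseteq\mathbb R^N$, let $\lambda_t(V)$ be the largest load of a vacant point of $V$, or zero if there is none. For $z\in\mathcal Z$ and $u\in\mathcal E$, consider the totally ordered line $\Gamma(z,u):=\{z-\frac12+\theta u\mid\theta\in\mathbb R\}$. The required precision is

$$
\kappa_t(y):=h+
\begin{cases}
2(N+2)\displaystyle\sup_{z\in\mathcal Z,\,u\in\mathcal E}\frac{\log(1+\lambda_t(\Gamma(z,u)))}{1+\|z-\hat g_t(y)\|}, & d\le4,\\[3mm]
\log(1+\lambda_t(\mathbb R^N)), & d\ge5.
\end{cases} \tag{4}
$$

**Algorithm 1** Pareto Posterior Screening (PaPoS)

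1. **Input:** $\mathcal X$, $C$, $\epsilon$, $\sigma$, $\pi$, and an integer $h\ge1$.
2. Take one pilot probe $z_y$ of each arm. Draw independent levels $\ell_y\in\mathbb N$ with $\mathbb P\{\ell_y\ge k\}=k^{-2}$.
3. **Stage 1.** Probe each arm $y$ a total of $\ell_y$ times. Then, while some $y$ lacks precision $\ell_y$, probe it.
4. **Stage 2.** Probe each arm $y$ another $\ell_y$ times. Set $\mathcal S=\mathcal X$ and give every arm a counter equal to zero. Repeat:
   - If some $y\in\mathcal X$ lacks precision $\kappa_t(y)$, probe it.
   - Otherwise, if some $x\in\mathcal S$ and $y\in\mathcal X$ satisfy $\hat g_t(y)\ge\hat g_t(x)+20$, hold a *duel*. Probe both arms, obtaining $Z_x$ and $Z_y$. Raise the counter of $x$ by one if $Z_y\ge Z_x+7$, and lower it by one if not. Remove $x$ from $\mathcal S$ if its counter reaches $h$.
   - Otherwise, **return** $\hat P=\mathcal S$.

Unlike PaVeBa, PaPoS does not try to estimate all arms correctly at once. The counters protect Pareto arms against overestimated rivals. Condition (3) limits the chance that an underestimated rival dominates a returned arm.

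## 4 TECHNICAL ANALYSIS

**Upper Bounds on the Sample Complexity.** The guarantee of PaPoS is uniform over priors. The proofs for this part are in the supplementary §1.

**Proposition 1.** *Let the instance be drawn from a finitely supported prior $\pi$. Then PaPoS, run with $\pi$, satisfies $\mathbb E[\mathrm{err}]\le(2+6\cdot8^N)e^{-h}$. Its expected number of probes is $O_N(Kh)$ if $d\le4$, and $O_N(K(h+\log\log K))$ if $d\ge5$.*

This uniformity allows us to remove the prior.

**Theorem 1.** *For every $\gamma\in(0,1/10]$, there is an algorithm that satisfies, on every instance, $\mathbb E[\mathrm{err}]\le\gamma$ and*

$$
\mathbb E\tau=O_N\!\left(\frac{K\beta_2^2\sigma^2}{\epsilon^2}\Big(\log\frac1\gamma+1_{\{d\ge5\}}\log\log K\Big)\right).
$$

For comparison, Theorem 1 of Karagözlü et al. (2024) with $\delta=\gamma$ has $\log(DK\beta_2\sigma/(\gamma\epsilon))$ in place of the inner parenthesis.

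To prove Proposition 1, we first show that precision $\kappa$ costs $3\kappa+O_N(1)$ probes on average. The random levels then keep the load of all vacant points polylogarithmic in $K$, which gives the $\log\log K$ bound. Along a fixed line, the load of vacant points is typically constant.

Lines suffice when $d\le4$, for the following reason. A point on a facet is a combination of three extreme rays. Of two such combinations of the same rays, one is at least as large in two of the three coefficients. Only one coefficient remains free, and varying it traces out a line. With four coefficients, the comparison can end in a two-to-two tie.

**Lower Bounds on the Sample Complexity.** The next result shows that this obstruction is present for every cone with $d\ge5$. It is proved in the supplementary §2.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ and a sequence $o_K\to0$ such that the following statements hold for every cone $C$.*

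*(i) For $\gamma\in(0,1/10]$, we have $T^*(\gamma)\ge c_1K\beta_2^2\sigma^2\epsilon^{-2}\log(1/\gamma)$.*

*(ii) Let $d\ge5$ and $A>0$. If an algorithm satisfies $\mathbb E\tau\le AK\beta_2^2\sigma^2\epsilon^{-2}\log\log K$ on every instance, then $\mathbb EF\le c_2\sqrt A+o_K$ on some instance.*

Together with (1), the two theorems settle the question. For bounded $K$, the $\log\log K$ term is absorbed by part (i).

**Corollary 1.** *For every cone $C$ and every $\gamma\in(0,1/10]$,*

$$
T^*(\gamma)=\Theta_N\!\left(\frac{K\beta_2^2\sigma^2}{\epsilon^2}\Big(\log\frac1\gamma+1_{\{d\ge5\}}\log\log K\Big)\right).
$$

**Remark 1.** Applying Theorem 1 with $\gamma\delta$ in place of $\gamma$ gives $\mathbb P\{F\ge1-\gamma\}\ge1-\delta$, by Markov's inequality.

**Remark 2.** The upper bound only uses the subgaussian tails of the projections $w_n^{\mathsf T}\eta$. The lower bound proofs are unchanged for isotropic Gaussian noise. Hence, Corollary 1 also holds for $\mathcal N(0,\sigma^2I_D)$ noise.

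## 5 CONCLUSION

We determined the minimax sample complexity of the $\epsilon$-F1 score for every polyhedral cone. For a given number of facets, the cone matters only through $\beta_2$ and through whether its rank exceeds four. Finding a polynomial-time prior-free algorithm with these rates remains open, as does the optimal dependence on the number of facets.

---

# Supplementary Materials

## 1 PROOFS FOR THE UPPER BOUNDS

### 1.1 Preliminary Results on Probes

Give each arm two infinite *tapes* of probes, one per stage, and let each probe read the next entry of the appropriate tape. Given the instance, the tape entries, pilot probes and levels are independent. We use Ville's inequality: a nonnegative supermartingale with initial value at most one ever reaches $\theta$ with probability at most $1/\theta$.

By a volume comparison, a ball of radius $r$ in $L$ contains at most $(4r+1)^d$ cells. Hence,

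$$1\le\Sigma:=\sup_{z\in L}\sum_{c\in\mathcal Z}e^{-\|c-z\|}=O_N(1).$$

**Lemma 1.** *Fix an instance. Let $Z_1,Z_2,\dots$ be independent probes of $y$, with running means $\bar Z_j$. Then $\mathbb Ee^{\|Z_1-G(y)\|}\le e^2$. Moreover, for $k\in\mathbb N$ and $r>0$,*

$$\mathbb P\{\exists j\ge k\colon\|\bar Z_j-G(y)\|\ge2+r\}\le e^{-kr}.$$

*Proof.* Let $\zeta=34N\,H(\hat\mu-f(y))$, so that $\|Z_1-G(y)\|\le1+\|\zeta\|$. Each $w_n^{\mathsf T}\eta$ is centered with tail at most $2e^{-r^2/(2\sigma^2)}$. Its log-moment generating function at $\theta$ is therefore $O(\theta^2\sigma^2)$ (Vershynin, 2018, Proposition 2.5.2).

Put $p=2\log(2N)\ge1$. For $c_0$ large enough, the choice of $b$ gives $\mathbb Ee^{\pm p\zeta_n}\le e^{p/2}$. By Jensen's inequality, $\mathbb Ee^{\|\zeta\|}\le(2Ne^{p/2})^{1/p}=e$, which proves the first claim.

Consequently, $\exp\sum_{i\le j}(\|Z_i-G(y)\|-2)$ is a supermartingale. By the triangle inequality, it is at least $\exp(j(\|\bar Z_j-G(y)\|-2))$. Ville's inequality gives the second claim. □

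For the tape of $y$ in a given stage, let $\rho_y:=\sup_j\|\bar Z_j-z_y\|$. Lemma 1 gives $\mathbb E\rho_y^2=O(1)$.

**Lemma 2.** *For each stage and each arm $y$, there is a random variable $\xi_y\ge0$ with $\mathbb E\xi_y=O_N(1)$ and the following property. Whenever $y$ has received $j\ge1$ probes in the stage, it has precision $\kappa$ for every $\kappa\le(j-\xi_y)/3$.*

*Proof.* Let the stage begin at time $s$. Put $E_t(c):=\exp\sum(\|Z-c\|-2)$, where the sum is over the probes $Z$ of $y$ made in the stage by time $t$. By Lemma 1, $1_{\{G(y)=c\}}E_t(c)$ is a supermartingale for the filtration enlarged by the instance. Conditioning on $\mathcal F_t$ shows that $Q_t(y,c)E_t(c)$ is an $\mathcal F_t$-supermartingale. Therefore, so is

$$
X_t:=\frac1\Sigma\sum_{c\,:\,Q_s(y,c)>0}e^{-\|c-z_y\|}\,\frac{Q_t(y,c)}{Q_s(y,c)}\,E_t(c).
$$

Since $X_s\le1$, the variable $X^*:=\max\{1,\sup_tX_t\}$ satisfies $\mathbb E\log X^*\le1$.

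Let $r=\|c-\hat g_t(y)\|\ge3$. Then $E_t(c)\ge e^{j(r-2)}\ge e^{jr/3}$ and $\|c-z_y\|\le r+\rho_y$. Setting $\xi_y:=3+\rho_y+\log(\Sigma X^*)$, we obtain

$$
Q_t(y,c)\le Q_s(y,c)\,\Sigma X^*e^{r+\rho_y-jr/3}\le Q_s(y,c)\,e^{-r(j-\xi_y)/3}.
$$

This also holds if $Q_s(y,c)=0$, since then $Q_t(y,c)=0$ almost surely. □

In particular, Stage 1 probes $y$ at most $3\ell_y+\xi_y+1$ times. As $\mathbb E\ell_y<2$, it ends after $O_N(K)$ probes in expectation.

### 1.2 Lemmata for the Proof of Proposition 1

From now on, $s$ is the start of Stage 2, and $t$ ranges over the times at which its loop begins an iteration. Let $\lambda^*(V):=\sup_t\lambda_t(V)$, and let $\mathcal G$ be generated by the pilot probes.

**Lemma 3.** *Let $k\in\mathbb N$ and $\theta>0$.*

*(i) If $V$ is totally ordered, then $\mathbb P\{\lambda^*(V)>\theta\mid\mathcal G\}\le2e^{-k}+2k^2/\theta$.*

*(ii) We have $\mathbb P\{\lambda^*(\mathbb R^N)>\theta\}\le2Ke^{-k}+2k^2(1+N\log K)/\theta$.*

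*Proof.* Let $\tilde g(y)$ be the final estimate of Stage 1. Say that $y$ *drifts* if $\|\hat g_t(y)-\tilde g(y)\|\ge6$ for some $t$. Summing (3) over cells at the end of Stage 1 gives

$$\mathbb P\{\|G(y)-\tilde g(y)\|\ge3\mid\mathcal F_s\}\le e^{-\ell_y}.$$

Every Stage 2 estimate averages at least $\ell_y$ fresh probes. Hence, Lemma 1 yields

$$\mathbb P\{y\text{ drifts}\mid\mathcal F_s\}\le2e^{-\ell_y}. \tag{S.1}$$

Say that $y$ *blocks* $v$ if $\ell_y\ge k$ and $\tilde g(y)\ge v-3$. A point blocked by an arm that does not drift is never vacant.

In case (i), the subsets of $V$ blocked by the individual arms are nested. So one arm, chosen $\mathcal F_s$-measurably, blocks every blocked point of $V$. By (S.1), the conditional probability that some blocked point of $V$ is ever vacant is at most $2e^{-k}$. In case (ii), where $V=\mathbb R^N$, a union bound gives $2Ke^{-k}$.

Outside these events, $\lambda^*(V)\le\mathbb E[Y\mid\mathcal F_s]$. Here $Y$ is the largest size of $\{y\mid G(y)\ge v\}$ over unblocked $v\in V$, or zero if there is no such $v$. It remains to bound the mean of $Y$.

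Condition on the instance and on $\mathcal G$. Call $y$ *reliable* if $\ell_y\ge k$ and all running means of its Stage 1 tape are within distance 3 of $G(y)$. These events are independent, and by Lemma 1 each has probability at least $p:=1/(2k^2)$. If $v$ is unblocked, then $\{y\mid G(y)\ge v\}$ contains no reliable arm.

In case (i), these sets are nested. Thus $Y\ge j$ has probability at most $(1-p)^j$, and the mean of $Y$ is at most $1/p$. In case (ii), there are at most $K^N$ nonempty sets of this form. Thus $Y\ge j$ has probability at most $\min\{1,K^Ne^{-pj}\}$, and the mean is at most $(1+N\log K)/p$. Markov's inequality completes the proof. □

**Lemma 4.** *For every arm $y$, the value of $\mathbb E\sup_t\kappa_t(y)$ is at most $h+O_N(1)$ if $d\le4$, and at most $h+O_N(\log\log K)$ if $d\ge5$.*

*Proof.* Let $d\ge5$. For $j\in\mathbb N$, apply Lemma 3(ii) with $k=\lceil\log K\rceil+j$ and $\theta=2k^2(1+N\log K)e^j$. The resulting probability is at most $3e^{-j}$, while $\log(1+\theta)\le3j+O_N(\log\log K)$. The claim follows.

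Let $d\le4$. Lemma 3(i) with $\theta=e^k$ implies, for every line $\Gamma=\Gamma(z,u)$ and every $r>0$,

$$\mathbb P\{\log(1+\lambda^*(\Gamma))>r\mid\mathcal G\}=O(e^{-r/2}).$$

Define

$$Y_y:=\sup_{z,u}\frac{\log(1+\lambda^*(\Gamma(z,u)))}{1+\|z-z_y\|}.$$

For $r\ge2$, a union bound over $(z,u)$ gives $\mathbb P\{Y_y>r\mid\mathcal G\}=O(2^N\Sigma e^{-r/2})$. Hence, $\mathbb EY_y^2=O_N(1)$. Since $1+\|z-z_y\|\le(1+\rho_y)(1+\|z-\hat g_t(y)\|)$, we have

$$\sup_t\kappa_t(y)\le h+2(N+2)(1+\rho_y)Y_y.$$

The Cauchy–Schwarz inequality completes the proof. □

The next lemma contains the geometric step that needs $d\le4$.

**Lemma 5.** *Suppose that every arm $y$ has precision $\kappa_t(y)$. Let $v\in L$ be such that $v-1$ is vacant. Then*

$$\sum_y\mathbb P\{G(y)\ge v\mid\mathcal F_t\}\le6\cdot8^Ne^{-h}.$$

*Proof.* Consider the finitely many pairs $\omega=(y,c)$ with $c\ge v$ and mass $q(\omega):=Q_s(y,c)>0$. For such a pair, put $r=\|c-\hat g_t(y)\|$. By vacancy, some coordinate $n$ satisfies $\hat g_t(y)_n<v_n-10$. Hence,

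$$r\ge c_n-v_n+10, \tag{S.2}$$

and (3) applies to $\omega$. Note also that every point above a vacant point is vacant.

If $d\ge5$, the sum in the statement is therefore at most $e^{-h}\lambda(v)/(1+\lambda_t(\mathbb R^N))\le e^{-h}$.

Let $d\le4$. There is a vector $a\in L$ with

$$1\le a\le N. \tag{S.3}$$

Indeed, take $a=\epsilon H\sum_n\mu_n$, where $\mu_n$ attains the maximum that defines $\alpha_n$.

For a pair $\omega=(y,c)$, let $\theta_0=\min_n(c_n-v_n)/a_n$ and $p=c-\theta_0a$. By (S.2), $0\le\theta_0\le r$. Thus, $v\le p\le c$ and $\|p-c\|\le Nr$.

The vector $p-v\in L_+$ has a zero coordinate, so it lies in a face of dimension at most $d-1\le3$. By Carathéodory's theorem, we can fix a representation

$$p=v+\theta_1u_1+\theta_2u_2+\theta_3u_3,\qquad \theta_i\ge0,\quad u_i\in\mathcal E,$$

where repetitions are allowed. Group the pairs according to $(u_1,u_2,u_3)$. There are at most $8^N$ groups.

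Let $z=[p]$ and $v^{(i)}:=z-\frac12-\theta_iu_i\in\Gamma(z,u_i)$. Then

$$v-1\le v^{(i)}\le p-\theta_iu_i, \tag{S.4}$$

so each $v^{(i)}$ is vacant. Put $\lambda_\omega:=\max_i\lambda(v^{(i)})$. Since $1+\|z-\hat g_t(y)\|\le\frac32+(N+1)r\le(N+2)r$, equations (3) and (4) give

$$Q_t(y,c)\le e^{-h}\,q(\omega)\,(1+\lambda_\omega)^{-2}. \tag{S.5}$$

Fix a group. For two of its pairs, write $\omega\to\omega'$ if $\theta'_j\ge\theta_j$ for at least two indices $j\in\{1,2,3\}$. Any two pairs, equal or not, are related in at least one direction.

If $\theta'_j\ge\theta_j$ for both $j\ne i$, then (S.4) gives $c'\ge p'\ge p-\theta_iu_i\ge v^{(i)}$. Hence, the pairs $\omega'$ with $\omega\to\omega'$ have total mass at most $3\lambda_\omega$.

Let $M(\theta)$ be the mass of the pairs in the group with $\lambda_\omega\le\theta$. Summing $q(\omega)q(\omega')$ over these pairs gives $M(\theta)^2\le2\cdot3\theta\,M(\theta)$, that is, $M(\theta)\le6\theta$. Therefore,

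$$
\sum_\omega\frac{q(\omega)}{(1+\lambda_\omega)^2}=\int_0^\infty\frac{2M(\theta)}{(1+\theta)^3}\,d\theta\le\int_0^\infty\frac{12\,\theta}{(1+\theta)^3}\,d\theta=6.
$$

Summing (S.5) over all groups completes the proof. □

**Lemma 6.** *Conditionally on the instance, each Pareto arm is removed with probability at most $e^{-h}$, and the expected number of duels is $O(Kh)$.*

*Proof.* Call a duel *noisy* if $\|Z_x-G(x)\|+\|Z_y-G(y)\|\ge6$. By Lemma 1, this has probability at most $e^{4-6}=e^{-2}$ given the past.

Let $x\in P^*$. For each $y\ne x$, some coordinate satisfies $G(y)_n\le G(x)_n+1$. The counter of $x$ can therefore rise only in a noisy duel. Since $e^{-2}\cdot e+e^{-1}<1$, the exponential of the counter is a supermartingale. Ville's inequality gives the first claim.

Call a duel *misinformed* if one of the two estimates that triggered it is at distance at least 3 from the cell of its arm. A duel advances both tapes, so each running mean triggers at most one duel. By Lemma 1, the expected number of misinformed duels is at most $K\sum_{j\ge1}e^{-j}\le K$. In any other duel, $G(y)\ge G(x)+14$, so the counter falls only if the duel is noisy.

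Let $J$ be the number of duels, truncated at an arbitrary integer. No counter exceeds $h$, so $J$ is at most $Kh$ plus twice the number of falls. Hence,

$$\mathbb EJ\le Kh+2K+2e^{-2}\,\mathbb EJ.$$

Rearranging and removing the truncation gives the second claim. □

### 1.3 Proof of Proposition 1

The pilot probes and Stage 1 use $O_N(K)$ probes in expectation. By Lemma 2, Stage 2 probes $y$ at most $\ell_y+3\sup_t\kappa_t(y)+\xi_y+1$ times outside duels. Lemmata 4 and 6 now give the bound on the number of probes. In particular, PaPoS stops almost surely.

Let $t$ be the stopping time, and let $x\in\hat P$. Put $v=\hat g_t(x)+30a$, with $a$ as in (S.3). No duel is available for $x$, so $v-1$ is vacant.

Suppose that $x\notin\Pi_\epsilon$ and $\|G(x)-\hat g_t(x)\|<3$. By (2), some arm $y$ satisfies

$$G(y)\ge G(x)+34N-1\ge\hat g_t(x)+30N\ge v.$$

Thus, (3) and Lemma 5 give

$$\mathbb P\{x\notin\Pi_\epsilon\mid\mathcal F_t\}\le e^{-h}+6\cdot8^Ne^{-h}.$$

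Since $\hat P$ is $\mathcal F_t$-measurable, the same bound holds for the mean of the first term of err. By Lemma 6, the second term has mean at most $e^{-h}$. □

### 1.4 Proof of Theorem 1

Let $\gamma_0=\gamma/3$ and $h=\lceil\log((2+6\cdot8^N)/\gamma_0)\rceil$. Let $B$ be the bound on the expected number of probes in Proposition 1, which does not depend on the prior. Put $T=\lceil2B/\gamma_0\rceil$.

A *strategy* maps each sequence of at most $T$ cells to an arm to probe or a set to return. It must return a set at length $T$. Strategies form a countable product of finite sets, which is compact and metrizable. Define the risk of a strategy on an instance as

$$\frac{\mathbb E[\mathrm{err}]}{\gamma_0}+\frac{\mathbb E[\text{number of probes}]}{B}.$$

For a fixed instance, the first $T$ probes of all arms lie in a finite set of cells with probability arbitrarily close to one. The risk is therefore a uniform limit of functions of finitely many coordinates of the strategy, and so it is continuous.

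Given a finitely supported prior, stop PaPoS after $T$ probes. Since $\mathrm{err}\le2$, this increases $\mathbb E[\mathrm{err}]$ by at most $2B/T\le\gamma_0$. Fixing the best values of the levels gives a strategy with average risk at most 3.

Now take a finite set of instances. The risk vectors of mixed strategies on this set form a compact convex set. This set contains a vector with all entries at most 3. Otherwise, a separating hyperplane would give a prior under which every strategy has average risk above 3.

The set of mixed strategies is weakly compact, and each risk constraint is closed. By the finite intersection property, one mixed strategy has risk at most 3 on every instance. It satisfies $\mathbb E[\mathrm{err}]\le\gamma$ and $\mathbb E\tau\le3bB$. Finally, $b=O_N(\beta_2^2\sigma^2/\epsilon^2)$, because $\epsilon\le\beta_2\sigma$. □

## 2 PROOFS FOR THE LOWER BOUNDS

### 2.1 Construction of the Instances

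Number the facets so that $\alpha_1=1/\beta_2$. Let $L_0:=\{z\in L\mid z_1=0\}$. Since no row is redundant, $L_0\cap L_+$ has dimension $d-1$. Its relative interior consists of the points $z\in L_0$ with $z_n>0$ for all $n\ge2$.

Fix a linear right inverse $H^+$ of $H$ on $L$. An arm with *site* $\varphi\in L_0$ and *height* $\theta\in\mathbb R$ has mean $f=H^+\varphi+\theta\epsilon\alpha_1w_1$. Then

$$(Hf)_1=\theta,\qquad\|Hf-\varphi\|\le|\theta|. \tag{S.6}$$

A site $\varphi'$ is *above* $\varphi$ if $\varphi'_n\ge\varphi_n+10$ for all $n\ge2$. It *misses* $\varphi$ if $\varphi'_n\le\varphi_n-10$ for some $n$. We use three kinds of arms.

- *Targets* have height 0, and their sites miss one another.
- A *switch* $y$ has height $-4+\iota_y$ when off and $2+\iota_y$ when on, where the numbers $\iota_y\in(0,1/2)$ are distinct. For each target, the site of the switch is above or misses the site of the target.
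- One *cap* has height $-2$, and its site is above the sites of all switches.

A target is *free* if all switches above it are off.

**Lemma 7.** *Switches that are off and targets that are not free lie outside $\Pi_\epsilon$. A free target is Pareto optimal, and no other arm covers it.*

*Proof.* By (S.6), the cap exceeds every switch that is off by more than 1 in all coordinates. Likewise, a switch that is on exceeds every target below it by more than 1 in all coordinates. Equation (2) gives the first claim.

A free target exceeds every other arm by more than 1 in some coordinate. Against the cap and the switches that are off, use the first coordinate. Every remaining arm has a site that misses the site of the target, and height at most $5/2$. □

The noise is $\mathcal N(0,\sigma^2w_1w_1^{\mathsf T})$, which satisfies the assumption of Section 2. The divergence between the two states of a switch, per sample, is

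$$\mathrm{KL}=\frac{(6\epsilon\alpha_1)^2}{2\sigma^2}=\frac{18\epsilon^2}{\beta_2^2\sigma^2}.$$

We write $\tau_y$ for the number of samples of $y$, and we may assume that $\mathbb E\tau<\infty$.

### 2.2 Proof of Theorem 2(i)

Choose a site $\varphi$ above 0. Place one target $x$ at site 0, place $K-2$ switches at $\varphi$, and place the cap at $2\varphi$. Under $\mathbb P_0$, all switches are off. Under $\mathbb P_y$, only $y$ is on.

By Lemma 7, omitting $x$ under $\mathbb P_0$ gives $F\le2/3$, and returning it under $\mathbb P_y$ gives $F\le4/5$. Hence, $\mathbb P_0\{x\in\hat P\}\ge1-3\gamma$ and $\mathbb P_y\{x\in\hat P\}\le5\gamma$.

The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) bounds the binary divergence $\mathrm{kl}$ between these two probabilities by $\mathrm{KL}\cdot\mathbb E_0\tau_y$. Thus,

$$\mathrm{KL}\cdot\mathbb E_0\tau_y\ge\mathrm{kl}(1-3\gamma,5\gamma).$$

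The ratio of the right side to $\log(1/\gamma)$ is positive and continuous on $(0,1/10]$, and it tends to one as $\gamma\to0$. It is therefore bounded away from zero. Summing over the $K-2\ge K/3$ switches completes the proof. □

### 2.3 Lemmata for the Proof of Theorem 2(ii)

We first embed the componentwise order in the facet. The rescaling resembles the passage from orthants to half-spaces in Pach and Tardos (2013).

**Lemma 8.** *For every finite set $\mathcal D\subset\mathbb R^{d-1}$, there is a linear map $\Psi\colon\mathbb R^{d-1}\to L_0$ with the following properties for all $u,u'\in\mathcal D$. If $u'>u$, then $\Psi u'$ is above $\Psi u$. If $u'_j<u_j$ for some $j$, then $\Psi u'$ misses $\Psi u$.*

*Proof.* Choose faces $\{0\}=E_0\subsetneq E_1\subsetneq\dots\subsetneq E_{d-1}=L_0\cap L_+$, and choose $b_i$ in the relative interior of $E_i$. For small $\theta>0$, let $\Psi u=\sum_i\theta^iu_ib_i$.

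If $u>0$, then $\Psi u$ lies in the relative interior of $E_{d-1}$. So its coordinates $n\ge2$ are positive.

Suppose that $u_j<0$. Faces of $L_+$ are obtained by setting coordinates to zero. Hence, some coordinate $n$ vanishes on $E_{j-1}$ and is positive at $b_j$. Then

$$(\Psi u)_n=\theta^j\big(u_j(b_j)_n+O(\theta)\big)<0$$

for small $\theta$. Choose $\theta$ small enough for all differences of points of $\mathcal D$, and multiply $\Psi$ by a large constant. □

Let $d\ge5$, let $K$ be large, and put $k=\lfloor\log_8K\rfloor$. The targets are the points of $\{0,\dots,2^k-1\}^2$. A *rectangle of shape* $l\in\{0,\dots,k\}$ is obtained by fixing the leading $l$ bits of the first coordinate and the leading $k-l$ bits of the second. There are $M=(k+1)2^k$ rectangles. Each contains $2^k$ targets, and each target lies in $k+1$ rectangles.

Represent targets and rectangles in $\mathbb R^4$ by

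$$(i,j)\mapsto(i,-i,j,-j),\qquad[i_1,i_2]\times[j_1,j_2]\mapsto(i_2,-i_1,j_2,-j_1)+\tfrac12.$$

Represent the cap by the vector with all entries $2^{k+1}$. Repeat the last coordinate to reach $\mathbb R^{d-1}$, and apply Lemma 8. The resulting sites meet the requirements of §2.1, and a rectangle is above a target iff it contains that target.

Place $J=\lfloor(K-1-4^k)/M\rfloor$ switches at each rectangle. Their total number is $K_1=JM\ge K/2$. Turn them on independently, each with probability $1/(4J)$. Any leftover arms are switches that are always off, and we ignore them below.

All switches of a given rectangle are off with probability $p_0=(1-\frac1{4J})^J\ge3/4$. Let $U$ count the free targets, and let $U_R$ count those in rectangle $R$. Then

$$\bar U:=\mathbb EU=4^kp_0^{k+1}\ge3^{k+1}/4,\qquad\mathbb EU_R=2^{-k}\bar U.$$

**Lemma 9.** *We have $\mathbb EU_R^2\le3\cdot4^{-k}\bar U^2$ and $\operatorname{Var}U\le3(k+1)2^{-k}\bar U^2$.*

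*Proof.* Draw two independent uniform targets in a rectangle $R$ of shape $l$. They share a rectangle of shape $l+j$ iff their first coordinates agree in the next $j$ bits. They share one of shape $l-j$ iff their second coordinates do.

The number of shared rectangles is therefore $1+I_1+I_2$, where $I_1,I_2$ are independent and $\mathbb P\{I_i\ge j\}\le2^{-j}$. Hence,

$$
\frac{\mathbb EU_R^2}{(\mathbb EU_R)^2}=\mathbb E\,p_0^{-(1+I_1+I_2)}\le\frac43\Big(\sum_{j\ge0}2^{-j-1}(4/3)^j\Big)^2=3.
$$

Targets that share no rectangle are free independently of each other. So $\operatorname{Var}U\le\sum_R\mathbb EU_R^2$, which gives the second claim. □

### 2.4 Proof of Theorem 2(ii)

Let $\Lambda_y$ be the likelihood ratio, on versus off, of all samples taken from switch $y$. Given the final history, the switches are independent. The odds that $y$ is on are $\Lambda_y/(4J-1)$.

Call $y$ *cleared* if $\Lambda_y\le k^{-1/2}$, and let $\mathcal Y$ be the set of cleared switches. We first bound $\mathbb E|\mathcal Y|$.

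Write $\mathbb E_{\rm off}$ for expectation given that $y$ is off. We have $\mathbb E_{\rm off}\Lambda_y\le1$, and Wald's identity gives $\mathbb E_{\rm off}[-\log\Lambda_y]=\mathrm{KL}\cdot\mathbb E_{\rm off}\tau_y$. The function $\Lambda-1-\log\Lambda$ is nonnegative. For large $k$, it is at least $\frac14\log k$ whenever $\Lambda\le k^{-1/2}$. Hence,

$$\mathbb P_{\rm off}\{y\in\mathcal Y\}\le\frac{4\,\mathrm{KL}\cdot\mathbb E_{\rm off}\tau_y}{\log k}.$$

Moreover, $\mathbb P_{\rm on}\{y\in\mathcal Y\}=\mathbb E_{\rm off}[\Lambda_y1_{\{y\in\mathcal Y\}}]\le\mathbb P_{\rm off}\{y\in\mathcal Y\}$, and $\mathbb E_{\rm off}\tau_y\le2\,\mathbb E\tau_y$. Since $\log k\sim\log\log K$, the assumed budget gives

$$\frac{\mathbb E|\mathcal Y|}{K_1}\le\frac{16\,\mathrm{KL}\cdot\mathbb E\tau}{K\log k}=O(A). \tag{S.7}$$

Call a target *examined* if more than half of the $(k+1)J$ switches above it are cleared. Let $U'$ count the free examined targets, and let $R(y)$ be the rectangle of switch $y$. Then

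$$U'\le\frac2{(k+1)J}\sum_{y\in\mathcal Y}U_{R(y)}.$$

By the Cauchy–Schwarz inequality, Lemma 9 and (S.7),

$$
\mathbb EU'\le\frac{2}{(k+1)J}\sqrt{\mathbb E|\mathcal Y|\cdot3K_14^{-k}\bar U^2}
=2\bar U\sqrt{\frac{3\,\mathbb E|\mathcal Y|}{K_1}}=O(\sqrt A)\,\bar U. \tag{S.8}
$$

An unexamined target is free with posterior probability at most

$$\Big(1+\frac1{4J\sqrt k}\Big)^{-(k+1)J/2}\le e^{-\sqrt k/16}.$$

Thus, the number $U''$ of free unexamined targets in $\hat P$ satisfies

$$\mathbb E\Big[\frac{U''}{\max\{|\hat P|,1\}}\Big]\le e^{-\sqrt k/16}. \tag{S.9}$$

Let $S$ be the number of switches that are on, so that $\mathbb ES=M/4$. By Lemma 7,

$$\mathrm{TP}\le U'+U''+S+1,\qquad \mathrm{TP}+\mathrm{FN}\ge U.$$

The second inequality gives $F\le2\,\mathrm{TP}/(|\hat P|+U)$. Therefore,

$$
\mathbb EF\le\mathbb P\{U<\bar U/2\}+2\,\mathbb E\Big[\frac{U''}{\max\{|\hat P|,1\}}\Big]+\frac{M+4}{\bar U}+\frac{4\,\mathbb EU'}{\bar U}.
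$$

As $K\to\infty$, the first term tends to zero by Lemma 9 and Chebyshev's inequality. The second does so by (S.9), and the third because $\bar U\ge3^{k+1}/4$. These three bounds depend only on $K$. The last term is $O(\sqrt A)$ by (S.8). Some instance in the support of the prior has expected score at most this average. □
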